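\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\begin{flushleft}
{\Large\textbf{An Exact Scaling Law for Low-Rank Adaptation}}
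\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

Singular learning theory measures the complexity of low-rank adaptation (LoRA) by the growth of the Bayes free energy in the sample size $n$. \citet{FMY} showed that this complexity depends on the forward activations and backward sensitivities of the frozen network. They asked how it varies with the data, the task and the adapted layer, and how several adapted layers interact. We answer these questions for linearized networks of infinite width. Suppose that the inputs lie on a $D$-dimensional manifold and that the backward and forward kernels are elliptic of smoothness $s$ and $t$, with $|s-t|<D$. For any set of adapted layers and any ranks, we prove that the normalized free energy is $\Lambda n^\theta+o(n^\theta)$ with $\theta=D/(D+s+t)$, and we determine $\Lambda$ exactly. The constant is an integral over the inputs of a cost minimized along gauge orbits, and it does not depend on the ranks. LoRA learns at the rate of the average of the two smoothness indices, whereas full fine-tuning with a fixed Gaussian prior is limited by the smaller one. For wide random ReLU networks, the average generalization error of LoRA has order $n^{-2/(D+2)}$, and that of full fine-tuning has order at least $n^{-1/(D+1)}$. Adapting layer $\ell$ out of $L$ has a cost proportional to $[(\ell-1)(L-\ell+1)]^{D/(2D+4)}$. When several layers are adapted together, the posterior places the update in the cheapest ones.

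\paragraph{Keywords:} Low-rank adaptation; singular learning theory; free energy; scaling laws; products of Gaussian processes.

\section{Introduction}

Low-rank adaptation \citep[LoRA,][]{Hu} fine-tunes a network by adding a trainable product of two thin factors to the weight matrix of each layer in a set $\cA$:
\[
W_\ell=W_{\ell,\mathrm{pre}}+B_\ell A_\ell,\qquad \ell\in\cA .
\]
The inner dimension $r_\ell$ is the rank of the adapter. The factors cannot be recovered from their product, and the resulting statistical model is singular.

Singular learning theory \citep{Wat09} studies such models through the normalized Bayes free energy, whose mean is the cumulative generalization error. For a fixed finite-dimensional model it grows like $\lambda\log n$, where $\lambda$ is the real log canonical threshold (RLCT). \citet{FMY} studied $\lambda$ for one adapted layer of a linearized network. They showed that it is governed by a \emph{forward--backward (FB) covariance}. If this covariance is nondegenerate, then $\lambda$ is the value found by \citet{AW} for reduced-rank regression, which depends only on dimensions and ranks. For degenerate covariances they obtained reductions, bounds and examples. Their experiments show a strong dependence on the layer. They leave open how the complexity depends on the architecture, the data and the task, whether it can indicate where to adapt, and what happens when several layers are adapted at once.

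We answer these questions when the network is wide compared with the sample. Having more parameters than samples is usual in fine-tuning: the language-model experiment of \citet{FMY} has $512$ samples and more than $12{,}000$ adapter parameters. The data then keep resolving new directions as $n$ grows, and the free energy can grow like a power of $n$. The problem is to find the exponent and the coefficient that take the place of $\lambda\log n$.

\paragraph{Contributions.}
Let the inputs have density $p$ on a $D$-dimensional manifold $M$, and let $f_0$ be the correction to the network that the task requires. Suppose that the backward and forward kernels of the adapted layers are elliptic of smoothness $s$ and $t$, with $|s-t|<D$. Our main result, Theorem~\ref{thm:main}, states that the normalized free energy is
\begin{equation}\label{eq:intro}
n^{\theta}\int_M\bigl(p(x)|f_0(x)|\bigr)^{\theta}\,\omega(x)\,dx+o(n^\theta),
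\qquad \theta=\frac{D}{D+s+t}.
\end{equation}
Here $\omega(x)$ is the value of an explicit finite-dimensional minimization involving the principal symbols of the kernels. The theorem also locates the posterior, and it has four consequences.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $s\ne t$, LoRA has a strictly better exponent than full fine-tuning with a fixed Gaussian prior. The posterior gains this by unbalancing the two factors by a power of $n$.
\item The ranks do not affect the leading term, and adapting more layers never increases it.
\item For a random ReLU network with $L$ hidden layers, we have $\theta=D/(D+2)$ and
\[
\omega=C_D\min_{\ell\in\cA}\,[(\ell-1)(L-\ell+1)]^{\theta/2}
\]
with an explicit $C_D$. The posterior switches off the layers that do not attain this minimum.
\item The two-temperature estimator of the RLCT grows like an explicit multiple of $(n/\log n)^\theta$.
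\end{enumerate}
The proof covers the non-Gaussian prior by regions on which the model is close to a Gaussian tangent model. There are so few regions that counting them does not affect the leading constant.

\paragraph{Structure of the Paper.}
Section~\ref{sec:prelim} collects background on free energies and elliptic kernels. Section~\ref{sec:model} sets up the model and defines the constant in \eqref{eq:intro}. Section~\ref{sec:local} constructs the tangent models and computes their free energies. Section~\ref{sec:global} proves the scaling law. Section~\ref{sec:relu} treats ReLU networks and RLCT estimation, and Section~\ref{sec:disc} discusses limitations.

\paragraph{Related Work.}
The result connects the statistical theory of LoRA with the asymptotics of nonparametric Bayesian models. We describe the closest work on each side.

\paragraph{Theory of LoRA.}
The linearized model comes from the neural tangent kernel \citep{Jacot} and was applied to fine-tuning by \citet{Malladi} and \citet{Jang}. We take the model and the terminology of forward--backward features and gauge orbits from \citet{FMY}. \citet{Arunan} gives parametric rates proportional to rank times width over $n$. \citet{DBZ} characterize rank-one LoRA in a single attention layer, with Gaussian inputs whose dimension is proportional to $n$. \citet{Hayou} found an asymmetry between the two factors in gradient training of wide networks. The asymmetry found here concerns the posterior.

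\paragraph{Learning Curves of Gaussian Processes.}
Linearized full fine-tuning is Gaussian process regression. Its free energy has a closed form, whose asymptotics were studied by \citet{Seeger} and, with leading constants, by \citet{Jin}. The underlying eigenvalue asymptotics go back to \citet{Widom} and \citet{BS}. They were derived for ReLU kernels from the singularity on the diagonal by \citet{BB} and \citet{VY}, and we use the same idea in Section~\ref{sec:relu}. Our Lemma~\ref{lem:trace} is a Szeg\H{o}-type formula proved by the classical method of moments. We need it uniformly over weights that vary with $n$.

\paragraph{Non-Gaussian Priors.}
At infinite width, the LoRA prior is a sum of products of Gaussian processes. Related product priors were proposed for nonstationary data by \citet{Adams}. Covering a prior by means of Gaussian concentration is standard in the theory of contraction rates \citep{vdVvZ}. It is also known that tuning the scale of a Gaussian prior can improve its rate \citep{Szabo}. In LoRA, each factor acts as a spatially varying scale for the other. We know of no earlier derivation of the exponent or the constant in \eqref{eq:intro} for such products.

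\section{Preliminaries on Free Energy and Elliptic Kernels}\label{sec:prelim}

This section fixes the statistical setting and lists the standard facts that we use. Throughout, $M$ is a compact Riemannian manifold without boundary, of dimension $D$. It has distance $d$, volume element $dx$, Laplacian $\Delta\le0$ and Sobolev spaces $H^a$. Constants $C$ do not depend on $n$ and may change from line to line.

\subsection{The Free Energy}

We observe $Y_i=f_0(X_i)+\eps_i$ for $1\le i\le n$. The inputs $X_i$ are independent with a continuous positive density $p$ on $M$. The noise $\eps$ is an independent standard Gaussian vector, and $\E_\eps$ denotes the expectation over it. For a function $f$, put $y=(f(X_i)-f_0(X_i))_{i\le n}$. The negative log-likelihood of $f$ minus that of $f_0$ is
\[
\cH(y)=\tfrac12|y|^2-\langle\eps,y\rangle .
\]

\begin{definition}
For a prior $\pi$, an inverse temperature $\beta\in(0,1]$ and an event $E$, let $Z(E)=\int_Ee^{-\beta\cH(y)}\,d\pi$. Write $Z$ when $E$ is the whole space. The \emph{normalized free energy} is $\cF_n(\beta)=-\log Z$, and the \emph{posterior probability} of $E$ is $Z(E)/Z$.
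\end{definition}

If $G_i$ is the Bayes generalization error after $i$ samples, then $\E\cF_n(1)=\sum_{i=0}^{n-1}\E G_i$ \citep[Theorem~1.2]{Wat09}.

If $y$ is Gaussian under $\pi$, with mean $m$ and covariance $T/\beta$, then
\begin{align}
\cF_n(\beta)&=\tfrac12\log\det(I+T)+\tfrac\beta2\langle m-\eps,(I+T)^{-1}(m-\eps)\rangle-\tfrac\beta2|\eps|^2,\label{eq:gauss}\\
\E_\eps\cF_n(\beta)&=\tr\psi_\beta(T)+\tfrac\beta2\langle m,(I+T)^{-1}m\rangle,\label{eq:gaussmean}
\end{align}
where
\[
\psi_\beta(z)=\frac12\log(1+z)-\frac\beta2\,\frac z{1+z},\qquad 0\le\beta\le1 .
\]
We call $\phi\colon[0,\infty)\to[0,\infty)$ a \emph{test function} if it is continuous and nondecreasing, $\phi(z)\le\log(1+z)$, and $\phi(z)/z$ has a limit at $0$. For such $\phi$, the map $T\mapsto\tr\phi(T)$ is monotone in the semidefinite order $\preceq$. The functions $\psi_\beta$ and
\[
\psi_{\beta,\eta}(z)=\bigl(\psi_\beta(z)-\eta\log(1+z)\bigr)_+,\qquad 0<\eta\le\tfrac14,
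\]
are test functions. Indeed, the expression in parentheses vanishes at $0$, and its derivative can only change sign from negative to positive.

\subsection{Elliptic Kernels}

\begin{definition}
A continuous positive semidefinite kernel $k$ on $M$ is \emph{elliptic of smoothness $s>0$} if its integral operator $K$ on $L^2(M)$ is injective and is a classical elliptic pseudodifferential operator of order $-(D+2s)$. We denote its principal symbol by $\sigma(x,\xi)$.
\end{definition}

The symbol is positive and homogeneous of degree $-(D+2s)$ in $\xi\in T_x^*M\setminus\{0\}$. It is the high-frequency spectral density of $k$ near $x$. The basic example is the Mat\'ern operator $(1-\Delta)^{-s-D/2}$, but neither stationarity nor isotropy is assumed.

Let $u$ be the centered Gaussian process with covariance $k$. We use four facts.
\begin{enumerate}[label=(K\arabic*)]
\item The operator $K^{1/2}$ is classical and elliptic with symbol $\sigma^{1/2}$ \citep{Seeley}. Hence the Cameron--Martin space of $u$ is $H^{s+D/2}$ with an equivalent norm, and $K\preceq C(1-\Delta)^{-s-D/2}$.

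\item We have $\E\|u\|_{C^{s'}}<\infty$ for $0<s'<s$. Indeed, for $s'<s''<s$, the operator $(1-\Delta)^{s''/2}$ maps $H^{s+D/2}$ into $L^\infty$. So $(1-\Delta)^{s''/2}u$ has bounded variance and lies in every $L^q$ with $q<\infty$, and the Sobolev embedding applies.

\item If a seminorm $[\,\cdot\,]$ is continuous on $C(M)$ and at most $b$ on the Cameron--Martin unit ball, then $\mathbb P([u]>\E[u]+bz)\le e^{-z^2/2}$ for $z>0$. This is Gaussian concentration \citep[Chapter~4]{Bog}.

\item Let $\chi\in C_c^\infty(0,\infty)$ and $0<\delta\le1$. The operator
\[
A=\delta^{-D-2s}K^{1/2}\chi(-\delta^2\Delta)K^{1/2}
\]
is a semiclassical pseudodifferential operator with compact microsupport and principal symbol $\chi(|\xi|^2)\sigma(x,\xi)$. This follows from (K1) and the semiclassical functional calculus \citep[Chapter~14]{Zw}. Its kernel therefore satisfies
\begin{equation}\label{eq:decay}
|A(x,x')|+\delta|\nabla A(x,x')|\le C\delta^{-D}\bigl(1+d(x,x')/\delta\bigr)^{-D-1}.
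\end{equation}
If $A_1,\dots,A_m$ are built in this way from kernels with symbols $\sigma_1,\dots,\sigma_m$, then uniformly in $x$,
\begin{equation}\label{eq:diag}
(A_1\cdots A_m)(x,x)=(2\pi\delta)^{-D}\int_{T_x^*M}\chi(|\xi|^2)^m\,\sigma_1\cdots\sigma_m\,d\xi+O(\delta^{1-D}).
\end{equation}
\end{enumerate}

\section{LoRA and the Forward--Backward Symbol}\label{sec:model}

We first write the linearized model in a form that makes sense at infinite width. We then define the quantity that replaces the RLCT.

\subsection{Local Linearization at Infinite Width}

Let $h_\ell(x)$ be the input activation of layer $\ell$. Let $g_\ell(x)$ be the gradient of the scalar network output with respect to the output of that layer. To first order, the adapters change the network by
\[
f(x)=\sum_{\ell\in\cA}\langle g_\ell(x),B_\ell A_\ell h_\ell(x)\rangle=u(x)\cdot v(x).
\]
Here $u=(B_\ell^\top g_\ell)_{\ell\in\cA}$ and $v=(A_\ell h_\ell)_{\ell\in\cA}$ take values in $\R^J$, with $J=\sum_\ell r_\ell$. Give all entries of $A_\ell$ and $B_\ell$ independent standard Gaussian priors. If the coordinate $j$ belongs to layer $\ell$, then $u_j$ and $v_j$ are Gaussian processes whose covariances are the \emph{backward} and \emph{forward kernels}
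\[
k_j^g(x,x')=\langle g_\ell(x),g_\ell(x')\rangle,\qquad k_j^h(x,x')=\langle h_\ell(x),h_\ell(x')\rangle .
\]
Other prior variances can be absorbed into the kernels. For fixed data, $\cF_n(\beta)$ is a continuous function of their Gram matrices. So if the kernels converge as the width grows, the free energy converges to that of the limiting kernels.

We work with this limit, under the following assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item \textbf{The model is linearized.} We have $f=u\cdot v$, where $u_1,\dots,u_J,v_1,\dots,v_J$ are independent centered Gaussian processes with covariances $k_j^g$ and $k_j^h$.
\item \textbf{The kernels are elliptic.} Each $k_j^g$ has smoothness $s$ and symbol $\sigma_j^g$. Each $k_j^h$ has smoothness $t$ and symbol $\sigma_j^h$. Moreover, $|s-t|<D$.
\item \textbf{The task has the average smoothness.} The function $f_0$ is continuous and lies in $H^{(s+t)/2}$.
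\end{enumerate}
We do not assume that $f_0$ is realized by factors of finite norm.

This model lies in the degenerate regime of \citet{FMY}. For every smooth map $P\colon M\to\mathrm{GL}_J(\R)$, the substitution $(u,v)\mapsto(Pu,P^{-\top}v)$ preserves $f$ and the Cameron--Martin spaces. The gauge can thus be chosen separately at each input, and it can mix different layers. The free energy will be determined by the best such choice.

\subsection{The Forward--Backward Symbol and the Local Cost}

Near a point where $(u,v)=(U,V)$, a perturbation $(u',v')$ changes $f$ by $V\cdot u'+U\cdot v'$ to first order. The next definition records the spectral density of this change. We set $\theta=D/(D+s+t)$.

\begin{definition}[Forward--backward symbol]
For $U,V\in\R^J$, the \emph{FB symbol} is
\[
\Sigma(x,\xi;U,V)=\sum_{j=1}^J\bigl(V_j^2\,\sigma_j^g(x,\xi)+U_j^2\,\sigma_j^h(x,\xi)\bigr).
\]
The \emph{local cost} for a test function $\phi$ is
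\[
\cI_\phi(x,U,V)=\frac1{(2\pi)^Dp(x)}\int_{T_x^*M}\phi\bigl(p(x)\Sigma(x,\xi;U,V)\bigr)\,d\xi .
\]
We write $\cI_\beta$ when $\phi=\psi_\beta$.
\end{definition}

\begin{definition}[Scaling coefficient]
For $0\le\beta\le1$, let
\[
\omega_\beta(x)=\min_{U\cdot V=1}\frac1{(2\pi)^D}\int_{T_x^*M}\psi_\beta\bigl(\Sigma(x,\xi;U,V)\bigr)\,d\xi,
\qquad
\Lambda_\beta=\int_M\bigl(p|f_0|\bigr)^\theta\omega_\beta\,dx .
\]
\end{definition}

\begin{lemma}\label{lem:cost}
The local cost $\cI_\phi$ is continuous. If $\phi$ is unbounded, it tends to infinity as $|(U,V)|\to\infty$, uniformly in $x$. The function $\omega_\beta$ is well defined, continuous and positive, and it does not depend on the ranks $r_\ell\ge1$. For $z\in\R$,
\begin{equation}\label{eq:mincost}
\min_{U\cdot V=z}\cI_\beta(x,U,V)=p(x)^{\theta-1}|z|^\theta\,\omega_\beta(x).
\end{equation}
\end{lemma}

\begin{proof}
For bounded $(U,V)$, the integrand is dominated by $\log(1+C|\xi|^{-D-2s}+C|\xi|^{-D-2t})$, which is integrable. This gives continuity. On $1\le|\xi|\le2$ we have $\Sigma\ge|(U,V)|^2/C$, which gives the divergence. Hence the minimum defining $\omega_\beta$ is attained in a compact set independent of $x$, and it is continuous and positive.

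The symbol $\Sigma$ depends only on the norms of the blocks of $U$ and $V$ that belong to each layer. Replacing each block by its norm does not decrease $U\cdot V$, and we may then shrink $V$ to restore the constraint. So the minimum equals the one for rank one in every layer.

Formula \eqref{eq:mincost} is clear for $z=0$, and by symmetry we may assume $z>0$. Put $b=(p(x)z)^{1/(D+s+t)}$ and
\[
U'=p(x)^{1/2}b^{-D/2-t}U,\qquad V'=p(x)^{1/2}b^{-D/2-s}V .
\]
Then $U'\cdot V'=U\cdot V/z$ and $p(x)\Sigma(x,b\xi;U,V)=\Sigma(x,\xi;U',V')$. The change of variables contributes the factor $b^D=(p(x)z)^\theta$.
\end{proof}

\section{Local Geometry and Tangent Models}\label{sec:local}

This section has three steps. We cover the prior by a small number of regions on which $u\cdot v$ is close to its linearization. We bound the contribution of each region by that of a Gaussian model. Finally, we compute the free energy of that Gaussian model.

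\subsection{Scales and Cells}

Let $\beta=\beta_n\in(0,1]$ converge to $\beta_\infty\in[0,1]$, with $\log\beta_n=o(\log n)$. Put
\[
\delta=(n\beta)^{-1/(D+s+t)},\qquad N=\delta^{-D}=(n\beta)^\theta,\qquad\gamma=\delta^{(s-t)/2},\qquad\alpha=\delta^{3(s+t)/8}.
\]
The length $\delta$ is the scale resolved by the data, and $\alpha$ is an error tolerance. We use the rescaled factors
\[
w=(\tilde u,\tilde v)=(u/\gamma,\ \gamma v),\qquad\text{so that}\quad f=\tilde u\cdot\tilde v .
\]
The scales satisfy
\begin{equation}\label{eq:scales}
\frac{\beta}{\gamma^2}=\frac{\delta^{-D-2s}}n,\qquad\beta\gamma^2=\frac{\delta^{-D-2t}}n,\qquad\frac{\delta^s}\gamma=\gamma\delta^t=\delta^{(s+t)/2},\qquad n\beta\alpha^4=o(N).
\end{equation}

Fix a smooth triangulation of $M$, and parametrize each simplex by $\{0\le z_1\le\dots\le z_D\le1\}$. For every integer $q\ge1$, this reference simplex is tiled by $q^D$ copies of itself scaled by $1/q$. Let
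\[
c=\frac{s+t}{10(D+s+t)},\qquad\varrho=1/\lceil\delta^{-1+c}\rceil .
\]
The tiling with $q=1/\varrho$ divides $M$ into \emph{cells} of diameter comparable to $\varrho$. We have $\delta=o(\varrho)$ and $\varrho^{-D}\log n=o(N)$. Tiling each cell again with $q=\lceil\delta^{-2c}\rceil$ gives \emph{fine cells} of diameter comparable to $\delta^{1+c}$.

Let $\cD_n$ be the event that the number of inputs in every fine cell is within a factor $1\pm1/\log n$ of its mean. These means are at least $\delta^{-(s+t)+cD}/C$, which exceeds a positive power of $n$. By Chernoff's inequality, $\mathbb P(\cD_n^c)$ decays faster than every power of $n$.

A \emph{profile} is a map $\bar w=(U,V)\colon M\to\R^{2J}$. The \emph{tangent model} at $\bar w$ is the first term in
\begin{equation}\label{eq:tangent}
f=\bigl(V\cdot\tilde u+U\cdot\tilde v-U\cdot V\bigr)+(\tilde u-U)\cdot(\tilde v-V).
\end{equation}
Its values at the inputs are Gaussian under the prior. By \eqref{eq:scales}, their covariance is $T(\bar w)/\beta$, where
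\[
T(\bar w)_{ik}=\frac1n\sum_{j=1}^J\Bigl(\delta^{-D-2s}V_j(X_i)V_j(X_k)k_j^g(X_i,X_k)+\delta^{-D-2t}U_j(X_i)U_j(X_k)k_j^h(X_i,X_k)\Bigr).
\]

\subsection{Covering the Prior}

A function is \emph{piecewise polynomial} if on each cell it is a polynomial of degree at most $\lceil D+s+t\rceil$ in the reference coordinates. Let $\Pi$ be the cellwise $L^2$ projection onto these functions, taken in the same coordinates. It is bounded on $L^\infty$ uniformly in $n$, and its rank is $O(\varrho^{-D})$.

A \emph{label} is a pair $(M',\bar w)$, where $\bar w$ is a piecewise polynomial profile and $M'$ is a union of cells. Its event is
\[
E(M',\bar w)=\Bigl\{\sup_{M'}|w-\bar w|\le\alpha\Bigr\}.
\]
We allow $M'\ne M$ because a factor can have tall spikes on a few cells at a prior cost of only $o(N)$.

\begin{lemma}\label{lem:cover}
For large $n$ there is a deterministic family of $e^{o(N)}$ labels whose events cover all but $4Jn^{-N/2}$ of the prior mass. In each of them, $M'$ omits at most a fraction $C/\log n$ of the cells.
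\end{lemma}

\begin{proof}
Define a seminorm by $[\varphi]^2=\sum_Q\|\varphi-\Pi\varphi\|_{L^\infty(Q)}^2$, where $Q$ runs over the cells. On the reference simplex, the uniform error of the polynomial projection is at most a constant times the top-order seminorm of $H^{s+D/2}$. This follows from the Sobolev embedding and the Bramble--Hilbert lemma; see \citet[Theorem~6.1]{DS} for fractional orders. Scaling to a cell gives a factor $\varrho^s$. The squared Sobolev seminorms are superadditive over disjoint sets, so
\[
[\varphi]\le C\varrho^s\|\varphi\|_{H^{s+D/2}} .
\]
By Taylor's formula and (K2), we also have $\E[u_j]\le C\varrho^{s'-D/2}\le C\varrho^s\sqrt N$ for $s'$ close enough to $s$. By (K1) and (K3), the bounds
\[
[u_j]^2\le C\varrho^{2s}N\log n,\qquad\|u_j\|_\infty\le n
\]
hold outside a set of prior mass $2n^{-N/2}$. When they hold, all but a fraction $C/\log n$ of the cells satisfy
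\[
\|u_j-\Pi u_j\|_{L^\infty(Q)}\le\varrho^{s+D/2}\sqrt N\log n\le C\delta^{s-(s+t)/10}\log n .
\]
The same holds for $v_j$, with $t$ in place of $s$ in the leading exponent.

Let $M'$ be the union of the cells on which all $2J$ of these bounds hold. By \eqref{eq:scales}, on $M'$ we have
\[
|w-\Pi w|\le C\delta^{2(s+t)/5}\log n\le\alpha/2 .
\]
The profile $\Pi w$ lies in a ball of radius $n^C$, for the uniform norm, in a space of dimension $O(\varrho^{-D})$. This ball has an $\alpha/2$-net with $\exp(O(\varrho^{-D}\log n))=e^{o(N)}$ elements. There are $2^{O(\varrho^{-D})}$ choices of $M'$.
\end{proof}

\subsection{The Contribution of One Region}

On the event of a label, the last term in \eqref{eq:tangent} is small. It still interacts with the noise, whose norm is much larger than $\sqrt N$. We control this interaction through a small fractional moment of $Z(E)$. Such moments are subadditive in $E$, so they can be summed over labels.

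\begin{lemma}\label{lem:gauss}
For $0<\eta\le\frac14$ there are $\kappa\in(0,\frac14]$ and $C_\eta$, depending only on $\eta$, with the following properties. Let $y$ be a random vector in $\R^n$ under $\pi$ and let $E$ be an event, neither depending on $\eps$.
\begin{enumerate}[label=(\alph*)]
\item We have $\E_\eps Z(E)\le\pi(E)$.
\item If $\langle y,e\rangle\ge b>0$ on $E$ for a fixed unit vector $e$, then $\E_\eps Z(E)^\kappa\le2e^{-\kappa\beta b^2/4}$.
\item Let $P$ be an orthogonal projection. Let $y'$ be Gaussian under $\pi$, with values in the range of $P$, with any mean and with covariance $T/\beta$. If $\beta|Py-y'|^2\le b$ on $E$, then
\[
\E_\eps Z(E)^\kappa\le\exp\bigl(-\kappa\tr\psi_{\beta,\eta}(T)+C_\eta b\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\E_\eps e^{-\beta\cH(y)}=e^{-\beta(1-\beta)|y|^2/2}\le1$, which gives (a). Apply the same identity to the components of $\eps$ and $y$ in any fixed subspace, and use the concavity of $z\mapsto z^\kappa$. This shows that replacing $y$ by an orthogonal projection of $y$ can only increase $\E_\eps Z(E)^\kappa$.

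For (b), project onto $e$, and let $\eps_1=\langle\eps,e\rangle$. The inequality $\eps_1z-z^2/2\le\eps_1^2-z^2/4$ gives $Z(E)\le\exp(\eps_1^2-\beta b^2/4)$. For $\kappa\le\frac14$ we have $\E e^{\kappa\eps_1^2}\le2$.

For (c), project onto the span of those eigenvectors of $T$ whose eigenvalues satisfy $\psi_{\beta,\eta}(z)>0$, and work in this space. Write $y=y'+e$, so that $\beta|e|^2\le b$ on $E$. Choose $\tau\in(0,\frac12]$ with $\tau+(1-\tau)^{-2}-1\le2\eta$, and put $\kappa=\tau(1-\tau)^2$. Since $|y|^2\ge(1-\tau)|y'|^2-|e|^2/\tau$, H\"older's inequality gives
\[
Z(E)\le e^{b/(2\tau)}Z_1^{1-\tau}Z_2^\tau,
\]
where
\[
Z_1=\int\exp\Bigl(\frac{\beta\langle\eps,y'\rangle}{1-\tau}-\frac\beta2|y'|^2\Bigr)d\pi,\qquad Z_2=\int_E\exp\Bigl(\frac{\beta\langle\eps,e\rangle}\tau\Bigr)d\pi .
\]
We have $\E_\eps Z_2\le e^{b/(2\tau^2)}$. H\"older's and Jensen's inequalities in $\eps$ therefore give
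\begin{equation}\label{eq:holder}
\E_\eps Z(E)^\kappa\le e^{C_\eta b}\bigl(\E_\eps Z_1^\kappa\bigr)^{1-\tau}.
\end{equation}

The integral $Z_1$ factors over the eigenvectors of $T$. Consider one with eigenvalue $z$, along which $y'$ has mean $m$ and the noise has coordinate $\eps_1$. By \eqref{eq:gauss} with $\eps/(1-\tau)$ in place of $\eps$, its factor in $Z_1^\kappa$ is
\[
(1+z)^{-\kappa/2}\exp\Bigl(\frac a2\eps_1^2+a'\eps_1-\frac{\kappa\beta m^2}{2(1+z)}\Bigr),\qquad a=\frac{\tau\beta z}{1+z}\le\tau,\quad a'^2=\frac{\kappa\tau\beta^2m^2}{(1+z)^2}.
\]
We have $\E\exp(\frac a2\eps_1^2+a'\eps_1)=(1-a)^{-1/2}\exp\bigl(a'^2/(2(1-a))\bigr)$. As $\tau\le\frac12$, the two terms containing $m$ have a nonpositive sum. Also $-\log(1-a)\le a/(1-\tau)$. So this eigenvector contributes to $(1-\tau)\log\E_\eps Z_1^\kappa$ at most
\[
-\frac\kappa2\Bigl((1-\tau)\log(1+z)-\frac\beta{(1-\tau)^2}\frac z{1+z}\Bigr)\le-\kappa\,\psi_{\beta,\eta}(z).
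\]
The last step uses $z/(1+z)\le\log(1+z)$ and the choice of $\tau$. Summing over the eigenvectors in \eqref{eq:holder} proves (c).
\end{proof}

\subsection{A Uniform Trace Formula}

It remains to evaluate $\tr\phi(T(\bar w))$. Fix a bound $R$ and a nondecreasing function $\varpi$ with $\varpi(z)\to0$ as $z\to0$. A profile is \emph{admissible} if $|\bar w|\le R$ and
\[
|\bar w(x)-\bar w(x')|\le\varpi\bigl(d(x,x')/\varrho\bigr)\quad\text{whenever $x$ and $x'$ lie in the same cell.}
\]
Piecewise polynomial profiles bounded by $R$ are admissible with $\varpi(z)=CRz$. The members of a bounded equicontinuous family are also admissible.

\begin{lemma}\label{lem:trace}
The following bounds hold uniformly over admissible profiles.
\begin{enumerate}[label=(\alph*)]
\item For every test function $\phi$, uniformly on $\cD_n$,
\[
\tr\phi(T(\bar w))\ge\frac Nn\sum_{i=1}^n\cI_\phi(X_i,\bar w(X_i))-o(N).
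\]
\item If $\bar w$ is deterministic, then uniformly in $\beta'\in[0,1]$,
\[
\E\tr\psi_{\beta'}(T(\bar w))\le N\int_M\cI_{\beta'}(x,\bar w(x))\,p(x)\,dx+o(N).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $b>1$ and $\chi\in C_c^\infty(0,\infty)$ with $0\le\chi\le1$ and $\chi=1$ on $[b^{-2},b^2]$. Define $\tilde T$ as $T(\bar w)$, with each of the kernels $\delta^{-D-2s}k_j^g$ and $\delta^{-D-2t}k_j^h$ replaced by the corresponding kernel $A$ from (K4). Then $0\preceq\tilde T\preceq T(\bar w)$. Let $\cI_\phi^\chi$ be the local cost with $\Sigma$ replaced by $\chi(|\xi|^2)\Sigma$. We first show that, uniformly on $\cD_n$,
\begin{equation}\label{eq:szego}
\tr\phi(\tilde T)=\frac Nn\sum_i\cI_\phi^\chi(X_i,\bar w(X_i))+o(N).
\end{equation}

The fine cells have diameter $o(\delta)$. So on $\cD_n$, the bound \eqref{eq:decay} gives
\[
\frac1n\sum_{k:\,d(x,X_k)\ge q\delta}|A(x,X_k)|\le\frac C{1+q}\qquad(x\in M,\ q\ge0).
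\]
In particular, $\|\tilde T\|\le C$, and for fixed $m\ge1$ the entries of $\tilde T^m$ are $O(N/n)$.

Fix $m$ and $q\ge1$, and expand $(\tilde T^m)_{ii}$ as a sum over closed paths of $m$ steps through the inputs. The paths with a step longer than $q\delta$ contribute $O(N/(nq))$. Suppose that the ball of radius $mq\delta$ around $X_i$ lies in one cell. Since $\delta=o(\varrho)$, this holds for all but $o(n)$ inputs.

Along the remaining paths, admissibility lets us replace $\bar w$ by $\bar w(X_i)$, with total error $o(N/n)$. We may then replace each of the $m-1$ averages $\frac1n\sum_k$ by $p(X_i)\int dx$, again with error $o(N/n)$. This uses the definition of $\cD_n$, the continuity of $p$ and the gradient bound in \eqref{eq:decay}. Restoring the long steps in the integrals costs $O(N/(nq))$. Now \eqref{eq:diag} gives
\[
(\tilde T^m)_{ii}=\frac Nn\left[\frac1{(2\pi)^Dp(X_i)}\int\bigl(p(X_i)\chi(|\xi|^2)\Sigma(X_i,\xi;\bar w(X_i))\bigr)^md\xi+O(1/q)+o(1)\right].
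\]
Summing over $i$ and letting $q\to\infty$ after $n\to\infty$ proves \eqref{eq:szego} for $\phi(z)=z^m$.

The eigenvalues of $\tilde T$ and the values of $p\chi\Sigma$ lie in a fixed compact interval, and both sides of \eqref{eq:szego} are $O(N)$ for $\phi(z)=z$. Approximating $\phi(z)/z$ uniformly by polynomials on this interval proves \eqref{eq:szego} for every test function.

By the domination used in Lemma~\ref{lem:cost}, we have $\cI_\phi^\chi\le\cI_\phi$ and $\cI_\phi^\chi\to\cI_\phi$ as $b\to\infty$, uniformly for $|(U,V)|\le R$. Together with $\tilde T\preceq T(\bar w)$, this proves (a).

For (b), both sides are affine in $\beta'$, so we may fix $\beta'\in\{0,1\}$. On positive semidefinite matrices, $\log\det(I+\cdot\,)$ is subadditive and $T\mapsto\tr T(I+T)^{-1}$ is monotone. Hence
\begin{equation}\label{eq:split}
\tr\psi_{\beta'}(T(\bar w))\le\tr\psi_{\beta'}(\tilde T)+\frac12\sum_B\log\det\Bigl(I+\frac{R^2}n\bigl(B(X_i,X_k)\bigr)_{ik}\Bigr).
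\end{equation}
The sum runs over the $2J$ operators $B=\delta^{-a}K^{1/2}(1-\chi(-\delta^2\Delta))K^{1/2}$, where $K$ is a backward or forward operator and $-a<-D$ is its order. The expectation of the first term obeys the bound in (b). This follows from \eqref{eq:szego} on $\cD_n$ and from $\tr\tilde T\le CN$ elsewhere.

Expand each determinant in \eqref{eq:split} into principal minors, and use $\binom nmn^{-m}\le1/m!$. Its expectation is then at most the Fredholm determinant $\det(I+R^2p^{1/2}Bp^{1/2})$. By (K1), the eigenvalues of $p^{1/2}Bp^{1/2}$ are at most $C$ times those of $\delta^{-a}(1-\chi(-\delta^2\Delta))(1-\Delta)^{-a/2}$. By Weyl's law, the $i$th eigenvalue of $1-\Delta$ is comparable to $i^{2/D}$. So for large $n$, Jensen's inequality bounds the expected log-determinant by
\[
\sum_{i\le CNb^{-D}\ \text{or}\ i\ge Nb^D/C}\log\bigl(1+C(N/i)^{a/D}\bigr),
\]
with $C$ independent of $b$. The function $\log(1+Cz^{-a/D})$ is integrable on $(0,\infty)$. Thus the sum is at most $N$ times a quantity that tends to $0$ as $b\to\infty$, which proves (b).
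\end{proof}

\section{Global Geometry and the Scaling Law}\label{sec:global}

We now compare the tangent models with one another. No region of the prior does better than the pointwise minimum of the local cost, and a suitably chosen region attains it. Throughout this section we assume (A1)--(A3) and write
\[
\cI=\cI_{\beta_\infty},\qquad\cI^*(x)=p(x)^{\theta-1}|f_0(x)|^\theta\omega_{\beta_\infty}(x),\qquad\Lambda=\Lambda_{\beta_\infty}=\int_M\cI^*p\,dx .
\]
By \eqref{eq:mincost}, $\cI^*(x)$ is the least cost of a factorization of the number $f_0(x)$.

\subsection{The Lower Bound}

For $0<\zeta<1$, let $\cB_\zeta$ be the set of factors for which more than $\zeta n$ of the inputs satisfy
\[
|f(X_i)-f_0(X_i)|>\zeta\qquad\text{or}\qquad\cI(X_i,w(X_i))>\cI^*(X_i)+\zeta .
\]

\begin{prop}\label{prop:lower}
There is a constant $C_0$ with the following property. For $0<\zeta<1$ and $0<\eta\le\zeta/4$ there is $\kappa>0$ such that, for large $n$ and on $\cD_n$,
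\[
\E_\eps Z^\kappa\le e^{-\kappa N(\Lambda-C_0\eta^\theta)},\qquad\E_\eps Z(\cB_\zeta)^\kappa\le e^{-\kappa N(\Lambda+\zeta^2/4-C_0\eta^\theta)} .
\]
\end{prop}

\begin{proof}
Take $\kappa$ from Lemma~\ref{lem:gauss} for $\eta/2$, and put $\phi=\psi_{\beta_\infty,\eta}$. For large $n$ we have $\phi\le\psi_{\beta,\eta/2}$. By Lemmas~\ref{lem:cover} and~\ref{lem:gauss}(a), the uncovered part of the prior contributes at most $(4Jn^{-N/2})^\kappa$ to either moment, which is negligible. There are $e^{o(N)}$ labels and $z\mapsto z^\kappa$ is subadditive. It therefore suffices to bound $\E_\eps Z(E)^\kappa$ uniformly over the events $E=E(M',\bar w)$ of Lemma~\ref{lem:cover}.

\emph{Truncating the profile.} Call a cell $Q\subset M'$ \emph{large} if $\sup_Q|\bar w|>R$, where $R$ is chosen below. Define
\[
\hat w=\begin{cases}R\,\bar w/\sup_Q|\bar w|&\text{on each large cell }Q,\\ \bar w&\text{on the other cells of }M',\\ 0&\text{outside }M'.\end{cases}
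\]
This profile is admissible. On a large cell it has supremum $R$ and Lipschitz constant at most $CR/\varrho$. So on $\cD_n$, we have $|\hat w|\ge R/2$ at a fixed positive fraction of the inputs in that cell.

We have $\phi\ge\psi_{1,1/4}$, and the latter function is unbounded. By Lemma~\ref{lem:cost}, we can therefore fix $R$, independently of $\eta$ and $\zeta$, so that
\begin{equation}\label{eq:large}
\text{the average of $\cI_\phi(X_i,\hat w(X_i))$ over the inputs in a large cell is at least $\max\cI^*+1$.}
\end{equation}

Call an input \emph{moderate} if it lies in a cell of $M'$ that is not large. On $E$, at every moderate input and for large $n$,
\begin{equation}\label{eq:fit}
|f-U\cdot V|\le2R\alpha+\alpha^2\le\eta/2 .
\end{equation}
Call a moderate input a \emph{misfit} if $|U\cdot V-f_0|>\eta$ there.

\emph{Case 1: there are at least $\eta n$ misfits.} Let $z\in\R^n$ equal $U\cdot V-f_0$ at the misfits and $0$ elsewhere. Then $|z|^2\ge\eta^3n$, and \eqref{eq:fit} gives $\langle y,z\rangle\ge|z|^2/2$ on $E$. By Lemma~\ref{lem:gauss}(b),
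\[
\E_\eps Z(E)^\kappa\le2\exp(-\kappa\eta^3n\beta/16).
\]
This is negligible because $n\beta/N\to\infty$.

\emph{Case 2: there are fewer than $\eta n$ misfits.} Let $P$ be the projection onto the coordinates with $X_i\in M'$. Let $y'$ consist of the values of the tangent model minus $f_0$ at these inputs. By \eqref{eq:tangent} and \eqref{eq:scales}, on $E$ we have $\beta|Py-y'|^2\le n\beta\alpha^4=o(N)$.

The covariance of $y'$ is $T(1_{M'}\bar w)/\beta$. The matrix $T(\hat w)$ is obtained from $T(1_{M'}\bar w)$ by multiplying on both sides by a diagonal contraction, so its ordered eigenvalues are no larger. Lemmas~\ref{lem:gauss}(c) and~\ref{lem:trace}(a) give
\begin{equation}\label{eq:onelabel}
-\frac1{\kappa N}\log\E_\eps Z(E)^\kappa\ge\frac1n\sum_i\cI_\phi(X_i,\hat w(X_i))-o(1).
\end{equation}

We have $0\le\psi_{\beta_\infty}(z)-\phi(z)\le\eta\log(1+z)$. So at a moderate input that is not a misfit, \eqref{eq:mincost} gives
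\begin{equation}\label{eq:moderate}
\cI_\phi(X_i,\hat w(X_i))\ge\cI(X_i,\bar w(X_i))-C\eta\ge\cI^*(X_i)-C\eta^\theta .
\end{equation}
The misfits and the inputs outside $M'$ number at most $(\eta+o(1))n$, and their costs are nonnegative. Moreover, $\frac1n\sum_i\cI^*(X_i)\to\Lambda$ uniformly on $\cD_n$. By \eqref{eq:large} and \eqref{eq:moderate}, the right side of \eqref{eq:onelabel} is at least $\Lambda-C\eta^\theta-o(1)$. This proves the first bound.

For the second bound, only the events $E$ that meet $\cB_\zeta$ matter. Take such an event in Case~2, and take $w\in E\cap\cB_\zeta$. At least $\zeta n/2$ of the inputs counted in the definition of $\cB_\zeta$ lie in $M'$ and are not misfits. Suppose that one of them is moderate. Then $|f-f_0|\le3\eta/2<\zeta$ there by \eqref{eq:fit}, so it is the cost condition that holds. By uniform continuity,
\[
\cI(X_i,\bar w(X_i))\ge\cI^*(X_i)+\zeta/2 .
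\]
The others lie in large cells, where \eqref{eq:large} gives a surplus of $1$ per input. So the lower bound for \eqref{eq:onelabel} improves by $\zeta^2/4$.
\end{proof}

\subsection{The Upper Bound}

For the matching bound we use the variational inequality
\begin{equation}\label{eq:gibbs}
\cF_n(\beta)\le\KL(\nu\,\|\,\pi)+\beta\int\cH(y)\,d\nu,
\end{equation}
which holds for every probability measure $\nu$, with equality at the posterior. We take $\nu$ to be the posterior of a nearly optimal tangent model. Before doing so, we shrink the low frequencies of the prior so that the quadratic remainder becomes small.

\begin{prop}\label{prop:upper}
We have $\limsup_n\E\cF_n(\beta_n)/N\le\Lambda$.
\end{prop}

\begin{proof}
Fix $\eta>0$.

\emph{Choosing the gauge.} Consider the convex set $\mathcal K$ of pairs $(U,z)\in(0,\infty)^J\times\R^J$ with $\sum_jz_j=1$. For $x\in M$, put $V_j=z_jf_0(x)/U_j$. The resulting cost $\cI(x,U,V)$ is continuous on $M\times\mathcal K$, and its infimum over $\mathcal K$ is $\cI^*(x)$. If $f_0(x)\ne0$, this follows from the symmetry $(U_j,V_j)\mapsto(-U_j,-V_j)$ and continuity. If $f_0(x)=0$, it follows by letting $U\to0$.

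By compactness, some measurable map $M\to\mathcal K$ with finitely many values has cost at most $\cI^*+\eta$ everywhere. Apply the heat semigroup to this map for a short time. The values remain in a fixed compact subset of $\mathcal K$, and they converge in measure as the time tends to $0$. We obtain a smooth map $(U,z)\colon M\to\mathcal K$ whose cost has integral at most $\Lambda+2\eta$ against $p\,dx$.

\emph{Smoothing the task.} Fix an integer $m>s+t$, and let $f_\delta=f_0-(1-e^{\delta^2\Delta})^mf_0$. Then $f_\delta\to f_0$ uniformly. Expanding in eigenfunctions of $\Delta$ and using (A3) and dominated convergence, we get
\begin{equation}\label{eq:smooth}
\|f_\delta-f_0\|_{L^2}^2=o(\delta^{s+t}),\qquad\|f_\delta\|_{H^{t+D/2}}^2=o(\delta^{s-t-D}).
\end{equation}
The second estimate uses $s-t<D$.

Now let $\bar w=(U,V)$ with $V_j=z_jf_\delta/U_j$, so that $U\cdot V=f_\delta$. These profiles are bounded and equicontinuous. Lemma~\ref{lem:trace}(b) gives
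\begin{equation}\label{eq:upmain}
\E\tr\psi_\beta(T(\bar w))\le N(\Lambda+2\eta)+o(N).
\end{equation}
By (K1), \eqref{eq:smooth} and $t-s<D$, the Cameron--Martin norm of $\bar w$ for the law of $w$ satisfies
\begin{equation}\label{eq:cm}
\|\bar w\|_{\mathrm{CM}}^2\le C\gamma^2+C\gamma^{-2}\|f_\delta\|_{H^{t+D/2}}^2=o(N).
\end{equation}

\emph{Shrinking the low frequencies.} There are $O(\varrho^{-D})$ eigenfunctions of $-\Delta$ with eigenvalue at most $\varrho^{-2}$. Write $u_j=u_j^\circ+u_j^\perp$, where $u_j^\circ$ is the conditional expectation of $u_j$ given its inner products with these eigenfunctions. The two parts are independent. Decompose $v_j$ in the same way. Let $\pi'$ be the prior obtained by dividing every $u_j^\circ$ and $v_j^\circ$ by $n$. Its covariance is at most that of $\pi$, and
\begin{equation}\label{eq:density}
\log\frac{d\pi'}{d\pi}\le C\varrho^{-D}\log n=o(N).
\end{equation}

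A function $\varphi$ in the Cameron--Martin space of $u_j^\perp$ is orthogonal to the chosen eigenfunctions. So for $0<s'<s$,
\[
\|\varphi\|_\infty\le C\|\varphi\|_{H^{D/2+s-s'}}\le C\varrho^{s'}\|\varphi\|_{H^{s+D/2}} .
\]
The variance of $u_j(x)$ under $\pi'$ is therefore at most $C(\varrho^{2s'}+n^{-2})$, and likewise for $v_j$ with $t'<t$. Take $s'$ and $t'$ close to $s$ and $t$, and note that $1/n\le\delta^{s+t}$. By \eqref{eq:scales}, every coordinate of $w(x)$ has variance at most $\alpha^2$ under $\pi'$, for large $n$.

\emph{The trial measure.} Condition on the inputs. For $w'=(\tilde u',\tilde v')$, let $y'$ be the vector of values of $V\cdot\tilde u'+U\cdot\tilde v'$ at the inputs. Let $\nu'$ have density proportional to $e^{-\beta\cH(y')}$ with respect to $\pi'$. Let $\nu$ be the law of $\bar w+w'$ for $w'\sim\nu'$. Equality holds in \eqref{eq:gibbs} for this linear model, so \eqref{eq:gaussmean} and monotonicity give
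\begin{equation}\label{eq:linear}
\E_\eps\Bigl[\KL(\nu'\,\|\,\pi')+\beta\int\cH(y')\,d\nu'\Bigr]\le\tr\psi_\beta(T(\bar w)).
\end{equation}

The joint law of $\eps$ and $w'\sim\nu'$ is centered Gaussian. Under it, the covariance of $w'$ is at most its covariance under $\pi'$. To see this, use coordinates in which $\pi'$ is standard Gaussian and $y'=Gw'$, and put $S=\beta G^*G$. Given $\eps$, the covariance of $w'$ is $(I+S)^{-1}$ and its mean is $\beta(I+S)^{-1}G^*\eps$. The total covariance is
\[
(I+S)^{-1}+\beta S(I+S)^{-2}\preceq I .
\]
In particular, $\E(\tilde u'(x)\cdot\tilde v'(x))^2\le C\alpha^4$ for every $x$.

Under $\nu$ we have $y=y'+e$, where $e$ consists of the values of $\tilde u'\cdot\tilde v'+f_\delta-f_0$. Then
\[
\cH(y)=\cH(y')+\langle y'-\eps,e\rangle+\tfrac12|e|^2 .
\]
The middle term is odd under $(\eps,w')\mapsto(-\eps,-w')$, so its mean is zero. For the same reason, the linear term in the Cameron--Martin formula has mean zero, and
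\[
\E_\eps\KL(\nu\,\|\,\pi)=\E_\eps\KL(\nu'\,\|\,\pi)+\tfrac12\|\bar w\|_{\mathrm{CM}}^2 .
\]
After averaging over the inputs as well, \eqref{eq:scales} and \eqref{eq:smooth} give
\[
\beta\,\E|e|^2\le Cn\beta\bigl(\alpha^4+\|f_\delta-f_0\|_{L^2}^2\bigr)=o(N).
\]
Substituting these estimates and \eqref{eq:upmain}--\eqref{eq:linear} into \eqref{eq:gibbs} gives $\E\cF_n(\beta)\le N(\Lambda+2\eta)+o(N)$.
\end{proof}

\subsection{The Scaling Law}

The two bounds combine into the main result.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3), and let $\theta=D/(D+s+t)$. Let $\beta_n\in(0,1]$ converge to $\beta_\infty$, with $\log\beta_n=o(\log n)$.
\begin{enumerate}[label=(\alph*)]
\item The normalized free energy satisfies
\[
\frac{\cF_n(\beta_n)}{(n\beta_n)^\theta}\longrightarrow\Lambda_{\beta_\infty}=\int_M\bigl(p|f_0|\bigr)^\theta\,\omega_{\beta_\infty}\,dx\qquad\text{in }L^1 .
\]
\item For every $\zeta\in(0,1)$, the posterior probability of $\cB_\zeta$ tends to $0$ in probability.
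\end{enumerate}
\end{theorem}

\begin{proof}
Write $\cF=\cF_n(\beta_n)$. Since $z_+\le e^{\kappa z}/\kappa$, Proposition~\ref{prop:lower} gives
\[
\E_\eps\bigl(N(\Lambda-C_0\eta^\theta)-\cF\bigr)_+\le1/\kappa\qquad\text{on }\cD_n .
\]
For all inputs, Lemma~\ref{lem:gauss}(a) gives $\E_\eps(-\cF)_+\le\E_\eps Z\le1$. As $\mathbb P(\cD_n)\to1$ and $\eta$ is arbitrary, we get $\E(\Lambda-\cF/N)_+\to0$. Part (a) now follows from Proposition~\ref{prop:upper} and the identity
\[
|\cF/N-\Lambda|=(\cF/N-\Lambda)+2(\Lambda-\cF/N)_+ .
\]

For (b), choose $\eta$ with $C_0\eta^\theta\le\zeta^2/16$. By Proposition~\ref{prop:lower} and Markov's inequality, $Z(\cB_\zeta)\le e^{-N(\Lambda+\zeta^2/8)}$ with probability tending to $1$. By (a), $Z\ge e^{-N(\Lambda+\zeta^2/16)}$ with probability tending to $1$.
\end{proof}

Taking $\beta_n=1$ gives \eqref{eq:intro}, with $\omega=\omega_1$. Adding a layer only enlarges the set over which $\omega_1$ is minimized, so it cannot increase $\Lambda_1$.

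Part (b) says that at most inputs the posterior chooses a nearly cheapest factorization of $f_0(x)$. Where $f_0$ is bounded away from zero, Lemma~\ref{lem:cost} then keeps $|\tilde u|$ and $|\tilde v|$ between positive constants. For $\beta_n=1$, the original factors therefore satisfy
\[
|u(x)|/|v(x)|\asymp\gamma^2=n^{(t-s)/(D+s+t)}
\]
at these inputs. The rougher factor becomes large, so that its fluctuations are multiplied by a small number. The next result shows that this freedom is what improves the exponent.

\begin{cor}\label{cor:full}
Assume (A1)--(A3). The average generalization error of LoRA satisfies
\[
\frac1n\sum_{i=0}^{n-1}\E G_i=\bigl(\Lambda_1+o(1)\bigr)\,n^{-(s+t)/(D+s+t)} .
\]
Suppose that $s\le t$. For each of the following two models, the same average is at least $n^{-2s/(D+2s)}/C$ for large $n$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item full fine-tuning of the layers in $\cA$, with independent centered Gaussian entries of any fixed positive variance;
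\item LoRA with $v$ frozen at a continuous function that is not identically zero.
\end{enumerate}
If $t\le s$, the same holds with the roles of the two factors exchanged.
\end{cor}

\begin{proof}
The first claim is Theorem~\ref{thm:main}(a) with $\beta_n=1$. Models (a) and (b) are Gaussian, so by \eqref{eq:gaussmean} their expected free energy is at least $\E\tr\psi_1(T)$, where $T$ is the prior covariance matrix at the inputs.

For (b), apply Lemma~\ref{lem:trace}(a) to the auxiliary model in which each $k_j^h$ is replaced by $k_j^g$, so that $t=s$, and take $\beta=1$. In that model $T=T((0,v))$ and $N=n^{D/(D+2s)}$. The lemma gives $\E\tr\psi_1(T)\ge N/C$.

In (a), the covariance kernel is a fixed multiple of the sum of $k^gk^h$ over the layers. Constants belong to the Cameron--Martin space of $k_1^h$, so $k_1^h-b^2$ is a positive semidefinite kernel for some $b>0$. The Schur product theorem gives $k_1^gk_1^h\succeq b^2k_1^g$. This reduces (a) to the bound just proved, with constant $v$.
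\end{proof}

\begin{remark}\label{rem:sobolev}
Principal symbols are needed only for the constant. Outside Lemma~\ref{lem:trace}, the proofs use the kernels only through their Cameron--Martin spaces, and $T(\bar w)$ is monotone in the kernels. Suppose only that these spaces are $H^{s+D/2}$ and $H^{t+D/2}$, with $|s-t|<D$. Each kernel then lies between two multiples of a Mat\'ern kernel. So the lower and upper limits of $n^{-\theta}\E\cF_n(1)$ are both comparable to $\int_M(p|f_0|)^\theta dx$.
\end{remark}

\section{Wide ReLU Networks and RLCT Estimation}\label{sec:relu}

We now verify (A2) for the standard wide ReLU network and evaluate the constant. We then determine what temperature-based estimators of the RLCT measure in this regime.

\subsection{The Dependence on the Adapted Layer}

Let $M$ be a compact submanifold of a unit sphere, without boundary and of dimension $D\ge2$, with the induced metric. Assume that $M$ contains no pair of antipodal points. This holds, for example, if the inputs have a constant nonzero bias coordinate. The manifold may be the image of the raw data under a fixed smooth embedding.

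Consider a network with $L$ hidden layers of width $m$,
\[
h_1(x)=x,\qquad h_{\ell+1}(x)=\sqrt{2/m}\;\mathrm{ReLU}\bigl(W_\ell h_\ell(x)\bigr)\quad(1\le\ell\le L),
\]
and a linear readout of $h_{L+1}$. All frozen weights are independent standard Gaussians. Let $\vartheta=\vartheta_1$ be the angle between $x$ and $x'$, and define
\[
\cos\vartheta_{\ell+1}=\cos\vartheta_\ell+\frac{\sin\vartheta_\ell-\vartheta_\ell\cos\vartheta_\ell}\pi .
\]
As $m\to\infty$, the kernels of layer $\ell$ converge in probability to
\begin{equation}\label{eq:relu}
k_\ell^h=\cos\vartheta_\ell,\qquad k_\ell^g=\prod_{i=\ell}^L\Bigl(1-\frac{\vartheta_i}\pi\Bigr)
\end{equation}
\citep{CS,Jacot,Arora}. Put $c_D=2^D\pi^{(D-3)/2}\,\Gamma\bigl(\frac{D+1}2\bigr)$.

\begin{lemma}\label{lem:relu}
For $2\le\ell\le L$, the kernels $k_\ell^g$ and $k_\ell^h$ are elliptic of smoothness $\frac12$ and $\frac32$, with
\[
\sigma_\ell^g=(L-\ell+1)\,c_D|\xi|^{-D-1},\qquad\sigma_\ell^h=(\ell-1)(D+1)\,c_D|\xi|^{-D-3}.
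\]
\end{lemma}

\begin{proof}
Off the diagonal, all the angles lie in $(0,\pi)$, so both kernels are smooth there. Near the diagonal,
\[
\cos\vartheta_{i+1}=\cos\vartheta_i+\frac{\vartheta_i^3}{3\pi}+O(\vartheta_i^5).
\]
So $1-\cos\vartheta_{i+1}$ is $\vartheta_i^2/2$ times an analytic function of $\vartheta_i$ with value $1$ at $0$. It follows that every $\vartheta_i$ is a convergent power series $\vartheta+O(\vartheta^2)$, and
\[
k_\ell^g=1-\frac{L-\ell+1}\pi\,\vartheta+O(\vartheta^2),\qquad k_\ell^h=\cos\vartheta+\frac{\ell-1}{3\pi}\,\vartheta^3+O(\vartheta^4).
\]

The function $\vartheta^2$ is smooth near the diagonal and equals $d(x,x')^2+O(d(x,x')^3)$. So the even parts of these series are smooth. In local coordinates, the odd parts have full expansions in terms homogeneous in $x-x'$, starting in degrees $1$ and $3$. A kernel with such an expansion starting in degree $a>0$ defines a classical pseudodifferential operator of order $-D-a$. Its principal symbol is the Fourier transform of the leading term \citep[Section~7.1]{HW}.

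Away from $\xi=0$, the Fourier transform of $-|z|/\pi$ on $\R^D$ is $c_D|\xi|^{-D-1}$. Since $\Delta|z|^3=3(D+1)|z|$, that of $|z|^3/(3\pi)$ is $(D+1)c_D|\xi|^{-D-3}$. This gives the stated symbols.

It remains to prove injectivity. The function $1-\arccos(z)/\pi$ has a power series with nonnegative coefficients. So does the map $\cos\vartheta_i\mapsto\cos\vartheta_{i+1}$, which is its primitive with value $1/\pi$ at $0$. Hence each kernel is a power series in $\langle x,x'\rangle$ with nonnegative summable coefficients. Infinitely many are nonzero, because the kernel is not smooth.

If $K\varphi=0$, then $\varphi$ is smooth by ellipticity. Each $\langle x,x'\rangle^i$ is a positive semidefinite kernel, so $\int_M\langle x,x'\rangle^i\varphi(x')\,dx'=0$ for all $x$ and infinitely many $i$. There are no antipodal pairs, so these powers, once normalized, concentrate at $x'=x$ as $i\to\infty$. Thus $\varphi=0$.
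\end{proof}

Define the constant
\[
C_D=\min_{z>0}\frac1{(2\pi)^D}\int_{\R^D}\psi_1\Bigl(c_Dz\,|\xi|^{-D-1}+(D+1)c_Dz^{-1}|\xi|^{-D-3}\Bigr)d\xi .
\]

\begin{theorem}\label{thm:relu}
Consider linearized LoRA with the kernels \eqref{eq:relu}, a nonempty set of layers $\cA\subset\{2,\dots,L\}$ and any ranks $r_\ell\ge1$. Let $f_0$ be Lipschitz. Put $\theta=D/(D+2)$, $b_\ell=(\ell-1)(L-\ell+1)$ and $b_*=\min_{\ell\in\cA}b_\ell$.
\begin{enumerate}[label=(\alph*)]
\item We have
\[
\frac{\cF_n(1)}{n^\theta}\longrightarrow C_D\,b_*^{\theta/2}\int_M\bigl(p|f_0|\bigr)^\theta dx\qquad\text{in }L^1 .
\]
\item Let $\zeta>0$. Consider the event that the layers with $b_\ell>b_*$ contribute at most $\zeta$ to $\sum_j|u_jv_j|$ at all but $\zeta n$ inputs. Its posterior probability tends to $1$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:relu}, (A2) holds with $s=\frac12$ and $t=\frac32$, since $D\ge2$. Lipschitz functions satisfy (A3). Let $\ell_j$ be the layer of the coordinate $j$, and put
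\[
P=\sum_j(L-\ell_j+1)V_j^2,\qquad Q=\sum_j(\ell_j-1)U_j^2 .
\]
Then $\Sigma=c_DP|\xi|^{-D-1}+(D+1)c_DQ|\xi|^{-D-3}$. If $PQ>0$, rescaling $\xi$ by $(PQ)^{1/(2D+4)}$ replaces $(P,Q)$ by a pair $(z,1/z)$. Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:layers}
\frac1{(2\pi)^D}\int\psi_1(\Sigma)\,d\xi\ge C_D(PQ)^{\theta/2}\ge C_D\Bigl(\sum_j\sqrt{b_{\ell_j}}\,|U_jV_j|\Bigr)^\theta .
\end{equation}
The last sum is at least
\begin{equation}\label{eq:surplus}
\sqrt{b_*}\,|U\cdot V|+\sum_j\bigl(\sqrt{b_{\ell_j}}-\sqrt{b_*}\bigr)|U_jV_j| .
\end{equation}
Equality holds throughout if $U$ and $V$ are supported on one coordinate of a layer with $b_\ell=b_*$, and their ratio is chosen to give the minimizing $z$. Hence $\omega_1=C_Db_*^{\theta/2}$, and (a) follows from Theorem~\ref{thm:main}(a).

Applying \eqref{eq:layers} to $\sqrt{p(x)}\,(U,V)$ shows that $\cI_1(x,U,V)$ is at least $C_Dp(x)^{\theta-1}$ times the power $\theta$ of \eqref{eq:surplus}. So if $|U\cdot V-f_0(x)|\le\zeta'$ and $\cI_1(x,U,V)\le\cI^*(x)+\zeta'$, the second term of \eqref{eq:surplus} tends to $0$ with $\zeta'$, uniformly in $x$. Since $u_jv_j=\tilde u_j\tilde v_j$, part (b) follows from Theorem~\ref{thm:main}(b).
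\end{proof}

By Corollary~\ref{cor:full}, for $f_0\ne0$ the average generalization error of LoRA has order $n^{-2/(D+2)}$. That of full fine-tuning has order at least $n^{-1/(D+1)}$. For large $D$, the factorization nearly doubles the exponent.

The function $b_\ell$ is strictly concave in $\ell$. So the middle layers are the most expensive, and a joint adapter uses only its shallowest or deepest layer, or both in the case of a tie.

This ordering cannot be read from the leading spectral asymptotics of the FB covariance. That covariance has the same nonzero spectrum as the kernel $k_\ell^gk_\ell^h$ on $L^2(p\,dx)$. The principal symbol of this product is $\sigma_\ell^g$, which decreases with depth and contains no trace of $\sigma_\ell^h$.

\subsection{Estimating the RLCT}

Let $H_n$ be the negative log-likelihood and let $\E^{(\beta)}$ be the posterior mean at inverse temperature $\beta$. Multi-temperature estimators of the RLCT rest on the approximation $\E^{(\beta)}H_n\approx H_n(f_0)+\lambda/\beta$ for $\beta$ near $\beta^\star=1/\log n$ \citep{Wat13}. The simplest is
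\[
\hat\lambda_{\mathrm{two}}=\frac{\E^{(\beta^\star)}H_n-\E^{(b\beta^\star)}H_n}{1/\beta^\star-1/(b\beta^\star)},\qquad b>1 .
\]
\citet{FMY} noted that the dependence on $1/\beta$ need not be linear at finite $n$, and they proposed a quadratic correction. In our setting the shape of the curve can be determined.

\begin{cor}
Assume (A1)--(A3). For fixed $b>0$ and $\beta=b\beta^\star$,
\[
\E^{(\beta)}H_n-H_n(f_0)=\bigl(\theta\Lambda_0+o_P(1)\bigr)\,n^\theta\,(1/\beta)^{1-\theta}.
\]
In particular, for $b>1$,
\[
\hat\lambda_{\mathrm{two}}=\Bigl(\theta\Lambda_0\,\frac{1-b^{\theta-1}}{1-b^{-1}}+o_P(1)\Bigr)\Bigl(\frac n{\log n}\Bigr)^\theta .
\]
\end{cor}

\begin{proof}
The functions $b\mapsto\cF_n(b\beta^\star)/(n\beta^\star)^\theta$ are concave. By Theorem~\ref{thm:main} with $\beta_\infty=0$, they converge pointwise in probability to $\Lambda_0b^\theta$. The derivative of a concave function lies between its difference quotients on the two sides. So the derivatives converge in probability to $\theta\Lambda_0b^{\theta-1}$. Finally, $\cF_n'(\beta)=\E^{(\beta)}H_n-H_n(f_0)$.
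\end{proof}

For $f_0\ne0$, the curvature in $1/\beta$ is thus of the same order as the slope. The curve is a power law whose exponent identifies $\theta$.

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} separates the sources of learning complexity in a wide adapted network. The dimension of the data and the regularity of the features fix the exponent. The input density and the task enter through $(p|f_0|)^\theta$, so a correction confined to a small region is cheap. The frozen network and the choice of layers enter through $\omega$. Several layers combine by minimization at each input, and the ranks enter only at lower order.

The result has limits. Like the analysis of \citet{FMY}, it concerns Bayesian inference in the linearized model, and it says nothing about gradient training. The width tends to infinity before $n$, whereas at fixed width a realizable model eventually follows the law $\lambda\log n$. We obtain the cumulative generalization error, but not the error at each individual $n$, and we give no rate of convergence. The comparison with full fine-tuning keeps the prior fixed, and tuning its variance with $n$ can remove the gap.

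We verified ellipticity only for random ReLU layers on top of a fixed smooth representation. Whether trained networks satisfy it, or the weaker condition in Remark~\ref{rem:sobolev}, is open. It would also be useful to find the next term of the expansion. The ranks should first appear there, and for $f_0=0$ the term computed here vanishes.

\end{document}
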